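\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{Utility Ghost on a restricted set of maps:\\ How the order of play can break partisan symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Utility Ghost protocol of Mixon and Villar, two parties alternately assign voters to districts.
If every equal-population map is admissible, an evenly split electorate splits an even number of large districts evenly.
We determine how badly this can fail when only some maps are admissible.
For sufficiently many districts of sufficiently large size, we construct a set of equal-population maps on which the player who moves last wins at least a $\min\{2p,1\}-\epsilon$ fraction of the seats, for every electorate in which that player has vote share $p$.
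Up to $\epsilon$, an unopposed mapmaker can do no better.
We also study the game on a uniformly random sample of maps, with a large even number $k$ of districts and an evenly split electorate whose size tends to infinity.
For most sample sizes (on a logarithmic scale) in a range that extends beyond every polynomial, one player wins by $\Theta(\sqrt{k\log k})$ seats, and the winner changes each time the sample grows by a factor of $k$.
Both results concern the non-geometric setting.
\end{abstract}

\section{Introduction}

A party that draws voting districts by itself needs only a bare majority in each district it intends to win.
With a fraction $p$ of the vote, it can therefore take up to a fraction $\min\{2p,1\}$ of the seats.
One way to curb this power is to have both parties draw the map by playing a game.
For such a game to be acceptable, the outcome should depend on the votes and not on who is chosen to start.
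The I-cut-you-freeze protocol of Pegden, Procaccia and Yu~\cite{PPY} meets this standard when there are many districts, but it favors the first player when there are few.
This led Mixon and Villar~\cite{MV} to introduce \textbf{Utility Ghost}, in which the players alternately assign voters to districts, subject to the rule that the partial map can still be completed to an admissible one.

The guarantees proved in~\cite{MV} and in the follow-up work of Liang and Amenta~\cite{LA} assume that \textit{every} partition into $k$ districts of $2m+1$ voters is admissible.
Mixon and Villar show that an evenly split electorate produces a tie when $k$ is even and $m>7k$.
Liang and Amenta show that a minority with at least $2q(m+1)$ voters, moving first, can win $q$ seats, which is nearly proportional.
They conjecture that the order of play hardly matters in this setting, and they ask what happens under constraints.
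The question is important, since the ability to accommodate any set of admissible maps is a main attraction of the protocol.
The evidence in~\cite{MV} consists of two experiments with seven admissible maps each, both of which suggest that symmetry survives.
For larger states, Mixon and Villar propose to play on a representative random sample of maps.

In this paper, we show that these guarantees extend neither to all sets of maps nor to typical samples.
First, for sufficiently many large districts, we construct a set of equal-population maps on which the player who moves last is nearly as powerful as an unopposed mapmaker.
The set is fixed before the votes are known, and it works no matter which voters support which party.
On this set, one party can win a majority of the seats with $26$ percent of the vote, while the other cannot do so with $74$ percent.
Second, we find the asymptotic value of the game on a uniformly random sample of maps, for evenly split electorates and most sample sizes in a wide range.
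The seat margin has order $\sqrt{k\log k}$, and its sign oscillates with the logarithm of the sample size.
If district populations may deviate by any fixed percentage, the oscillation continues up to samples that are exponentially large in the number of voters.

Two of our ideas have familiar ancestors.
The favored player in our construction keeps forcing the opponent to open new territory, as one does when keeping control in Dots-and-Boxes~\cite{Berlekamp}.
For samples, we pass probabilities backward through the game tree, following Pearl~\cite{Pearl}.
Random game trees are known to favor the last player~\cite{Nau}; see~\cite{CSS} for a related game that is not played on a tree.
In our sampled game, the last move that matters occurs at a time set by the sample size.
Section~2 describes the game and states our results, Section~3 proves them, and Section~4 discusses their limitations.

\section{Utility Ghost and restricted sets of maps}

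Throughout, there are $k$ districts and $n=kd$ voters, where $d=2m+1$.
A \textbf{map} is a function $[n]\to[k]$, and it is \textbf{equal} if every district receives $d$ voters.
A \textbf{position} is an assignment of some of the voters to districts.
Given a nonempty set $\F$ of maps, a position is \textbf{legal} if it extends to a member of $\F$.
Starting with $P_1$, the players $P_1$ and $P_2$ alternately assign one new voter, keeping the position legal, until all voters are assigned.
Our sets $\F$ are closed under relabeling the districts, so they may be viewed as sets of partitions.

An \textbf{electorate} colors each voter white (for $P_1$) or black (for $P_2$), and it is \textbf{balanced} if each color appears $n/2$ times.
A player wins a seat for each district in which that player's color has a strict majority.
Both players know $\F$ and the electorate.

To see why a restriction might favor one player, take $k=4$ and split the voters into blocks of four.
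Require each block to be sent to the four districts by an even permutation, and treat the district labels as fixed.
Play in one block might go as follows:
\[
\begin{array}{|c|c|c|c|}\hline \cdot&\cdot&\cdot&\cdot\\ \hline\end{array}
\stackrel{P_1}{\longrightarrow}
\begin{array}{|c|c|c|c|}\hline 1&\cdot&\cdot&\cdot\\ \hline\end{array}
\stackrel{P_2}{\longrightarrow}
\begin{array}{|c|c|c|c|}\hline 1&3&\cdot&\cdot\\ \hline\end{array}
\stackrel{P_1,\,P_2}{\longrightarrow}
\begin{array}{|c|c|c|c|}\hline 1&3&4&2\\ \hline\end{array}
\]
The first move leaves the words $1234$, $1342$ and $1423$, and the second move selects one of them.
Thus $P_1$ has decided the fate of one voter and $P_2$ that of three, after which $P_1$ must open another block.

\subsection{The worst set of maps}

Since $d$ is odd, the last move belongs to $P_2$ when $k$ is even and to $P_1$ when $k$ is odd.

\begin{theorem}[Main construction]
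\label{thm.worst}
Fix $\epsilon\in(0,1/2)$.
For every $k\geq k_0(\epsilon)$ and $m\geq m_0(\epsilon,k)$, there is a nonempty set $\F$ of equal maps, closed under relabeling, with the following property.
For every electorate, if the player who moves last has $pn$ voters, then that player can force at least
\[
\big(\min\{2p,1\}-\epsilon\big)k
\]
seats in Utility Ghost on $\F$.
\end{theorem}

No equal map gives this player more than $\min\{2p,1\}k$ seats, so the theorem is optimal up to $\epsilon$ for all $p$ at once.
When $k$ is even, a first player with at most half of the vote is held to $\epsilon k$ seats.
Hence no constant fraction of the guarantees in~\cite{MV,LA} holds for all sets of equal maps, even on average over electorates with a given vote share.

\subsection{A random sample of maps}

Fix an even $k$ and a tolerance $\eta\in[0,1)$.
Let $\M$ be the set of maps in which every district has between $(1-\eta)d$ and $(1+\eta)d$ voters.
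The case $\eta=0$ is the setting of the theorem of Mixon and Villar.
In the \textbf{sampled game}, $\F$ consists of $N$ independent uniform draws from $\M$, together with their relabelings.
We let $m\to\infty$ and assume that $N=N(m)$ satisfies
\begin{equation}
\label{eq.range}
N\geq n^3
\qquad\text{and}\qquad
\begin{cases}
\ln N=o(\sqrt n)&\text{if }\eta=0,\\
N\leq k^{\eta d/3}&\text{if }\eta>0.
\end{cases}
\end{equation}
An event holds \textbf{with high probability} if its probability tends to $1$ as $m\to\infty$.

\begin{theorem}[Sampled game]
\label{thm.sample}
Assume \eqref{eq.range}, and define the integer $t$ and the phase $\phi\in[0,1)$ by
\[
k!\,N=k^{t+\phi}\ln n.
\]
Let $X=P_1$ if $t$ is even and $X=P_2$ if $t$ is odd.
\begin{itemize}
\item[(a)]
For every even $k\geq12$, there is a closed interval $I_k\subset(0,1)$ of positive length such that the following holds.
If $\phi\in I_k$, then with high probability, for every balanced electorate, $X$ can force more than $k/2$ seats.
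\item[(b)]
Fix $\epsilon\in(0,1/2)$ and an even $k\geq k_1(\epsilon)$.
If $\phi\in[\epsilon,1-\epsilon]$, then with high probability, for every balanced electorate, $X$ can force at least $k/2+(1-\epsilon)\Delta$ seats and the opponent can force at least $k/2-(1+\epsilon)\Delta$ seats, where
\[
\Delta=\Delta(\phi)=\sqrt{\Big(\frac12-\frac1\pi\Big)\phi\,k\ln k}.
\]
\end{itemize}
\end{theorem}

Multiplying $N$ by $k$ preserves the phase and swaps the roles of the players.
Whoever chooses the sample size can therefore choose the winner, without seeing the votes and without tampering with the sampler.

\section{Theory}

\subsection{Proof of the main construction}

Put $\delta=\epsilon^2/48$, let $L$ be the least even integer with $L\geq2/\delta$, and put $D=\lfloor\sqrt k\rfloor$.
We take $k$ large enough that
\begin{equation}
\label{eq.k}
L^2D\leq\delta k/2
\qquad\text{and}\qquad
Lk2^L\exp\big(-(\delta/2)^LD\big)\leq\delta,
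\end{equation}
and then take $m$ large in terms of $\epsilon$ and $k$.

We replace the even permutations in our example with a sparse set of affine words, in the spirit of Reed--Solomon codes.
Identify $[k]$ with $\mathbb{Z}_k$, put $A=\{LD+1,\ldots,LD+D\}$, and define
\[
C=\big\{(c+ax)_{x\in[L]}:a\in A,\ c\in\mathbb{Z}_k\big\}\subseteq[k]^L.
\]
For a permutation $\sigma$ of $[k]$, the \textbf{$\sigma$-codewords} are obtained by applying $\sigma$ to each letter of each member of $C$.
A word in $[k]^L$ is \textbf{$\sigma$-allowed} if it is a $\sigma$-codeword, or if it agrees with each $\sigma$-codeword in at most one coordinate.

Given $U,V\subseteq[k]$, we say that $\sigma$ \textbf{sorts into} $(U,V)$ if the following holds.
For every coordinate $x$, every letter $i$ and every black-and-white coloring of $[L]$, some $\sigma$-codeword has the letter $i$ at $x$, letters from $U$ at the other black coordinates, and letters from $V$ at the other white coordinates.

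\begin{lemma}
\label{lem.code}
The code has the following properties.
\begin{itemize}
\item[(i)]
For every $\sigma$, $x$ and $i$, exactly $D$ of the $\sigma$-codewords have the letter $i$ at $x$.
Their other $D(L-1)$ letters differ from each other and from $i$.
In particular, two different $\sigma$-codewords agree in at most one coordinate, no codeword repeats a letter, and constant words are $\sigma$-allowed.
\item[(ii)]
Every word is $\sigma$-allowed for all but at most a $\delta/2$ fraction of permutations $\sigma$.
\item[(iii)]
If $|U|,|V|\geq\delta k$, then all but at most a $\delta$ fraction of permutations sort into $(U,V)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), it suffices to show that the products $az$ with $a\in A$ and $0<|z|<L$ are nonzero and distinct modulo $k$.
Their absolute values are less than $2L^2D<k/2$, so we need only check that they are distinct integers.
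If $az=a'z'$ with $|z|>|z'|$, then $a'/a=|z|/|z'|>1+1/L$, which is impossible for $a,a'\in A$.

For (ii), draw $\sigma$ uniformly.
Each of the $kD$ members of $C$ is carried to a word that matches the given word in two specified coordinates with probability at most $1/(k(k-1))$.
The failure probability is therefore at most $\binom L2D/(k-1)\leq L^2D/k\leq\delta/2$.

For (iii), fix $x$, $i$ and a coloring, and condition on $\sigma^{-1}(i)$.
By (i), the other letters of the $D$ relevant codewords are the images under $\sigma$ of distinct new points.
Reveal them one at a time.
Each lands in its required set with conditional probability at least $(\delta k-DL)/k\geq\delta/2$.
Hence all $D$ codewords fail with probability at most $(1-(\delta/2)^L)^D$.
A union bound over the $Lk2^L$ choices and \eqref{eq.k} give the claim.
\end{proof}

We can now define $\F$.
Let $R$ be the largest multiple of $k!$ with $k+RL\leq n$.
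Divide the voters into $k$ \textbf{anchors}, $R$ ordered \textbf{blocks} of $L$ voters, and fewer than $k!L$ \textbf{spares}.
Give each block a permutation of $[k]$, called its \textbf{type}, using every permutation equally often.
Let $\F_0$ be the set of equal maps that send anchor $i$ to district $i$ for every $i$, and that spell a $\sigma$-allowed word on every block of type $\sigma$.
Let $\F$ consist of all relabelings of members of $\F_0$.

Consider a position in which anchor $i$ is assigned to district $i$ for every $i$.
Its extensions in $\F$ are exactly its extensions in $\F_0$.
A block is \textbf{untouched} if none of its voters is assigned.
It is \textbf{locked} if two of its assigned voters agree with a single codeword of its type.
The position is \textbf{consistent} if, in each locked block, all assigned voters agree with a single codeword, which is then unique by Lemma~\ref{lem.code}(i).
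In a consistent position, a voter is \textbf{committed} to a district if it is assigned there, or if it lies in a locked block whose codeword sends it there.

A legal position is consistent, and all of its extensions in $\F_0$ respect its commitments.
In particular, commitments never change during play, and no district has more than $d$ committed voters.
We need a partial converse, which also shows that $\F$ is nonempty.

\begin{lemma}
\label{lem.extend}
Suppose a position has anchor $i$ in district $i$ for every $i$, is consistent, commits at most $d$ voters to each district, and leaves at least $\delta R$ blocks untouched.
Then it is legal.
\end{lemma}

\begin{proof}
First assign all committed voters.
Next, assign the remaining voters outside the untouched blocks one at a time, as follows.
At each step, at least $\delta RL\geq\delta n/2$ voters are unassigned, so at least $\delta k/2$ districts have room.
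A spare may go to any of them.
For a voter in an unlocked block, at most $LD$ codewords agree with some assigned voter of that block, and each of these rules out one district.
Since $LD<\delta k/2$, some district with room keeps the block unlocked.
Every touched block now spells an allowed word.

The number of vacancies is $L$ times the number of untouched blocks.
List the vacancies district by district, and cut this list into words of length $L$.
Fewer than $k$ of these words are nonconstant.
By Lemma~\ref{lem.code}(ii), each of them is allowed in at least $\delta R/2\geq k$ untouched blocks, so we may give them to distinct blocks.
The constant words go to the remaining blocks.
\end{proof}

Now fix an electorate, and let $X$ be the player who moves last.
Choose \textbf{quotas}, meaning nonnegative integers $b_i$ and $w_i$ such that $b_i+w_i=d$ for every $i$ and $\sum_ib_i$ is the number of black voters.
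Write $B_i$ and $W_i$ for the numbers of black and white voters currently committed to district $i$, and put
\[
U=\{i:B_i<b_i,\ B_i+W_i<d\},
\qquad
V=\{i:W_i<w_i,\ B_i+W_i<d\}.
\]
These sets can only shrink during play.
The \textbf{black deficit} is $\sum_i(b_i-B_i)_+$ and the \textbf{white deficit} is $\sum_i(w_i-W_i)_+$.

On each of $X$'s turns, the number of unassigned voters is odd.
Since $L$ is even, some unassigned voter lies outside the untouched blocks.
Thus $X$ always has a \textbf{waiting move}, which assigns such a voter according to any admissible completion of the position.
Table~\ref{table.strategy} gives a strategy for $X$.

\begin{table}[t]
\begin{framed}
\noindent
\textbf{Opening.}
While some anchor is unassigned, $X$ legally assigns an anchor.
Once all anchors are assigned, rename the districts so that anchor $i$ lies in district $i$.

\medskip\noindent
\textbf{Main phase.}
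On each later turn at which $|U|\geq\delta k$, $|V|\geq\delta k$, and at least $\delta R$ blocks are untouched:
\begin{itemize}
\item
If the opponent has just made the first move in a block whose type sorts into $(U,V)$, then $X$ picks a codeword that agrees with this move and sends the block's other black voters to $U$ and its other white voters to $V$.
Then $X$ locks the block by playing a second letter of this codeword.
\item
Otherwise, $X$ makes a waiting move.
\end{itemize}
\textbf{Ending.}
After the main phase, $X$ makes any legal moves.
\end{framed}
\caption{\label{table.strategy}Strategy for the player who moves last.}
\end{table}

\begin{lemma}
\label{lem.quota}
For any quotas, Table~\ref{table.strategy} prescribes legal moves, and both deficits of the final map are at most $3\delta n$.
\end{lemma}

\begin{proof}
A move of the first kind in the main phase preserves consistency.
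It commits $L-1$ new voters to distinct districts, each of which had fewer than $d$ committed voters.
By Lemma~\ref{lem.extend}, it is legal.
Call these $L-1$ voters \textbf{sorted}.

Consider the first turn of $X$ after the opening at which a condition of the main phase fails.
Such a turn exists because no block is untouched at the last move.
Call a voter \textbf{stray} if, at this turn, it is neither sorted nor in an untouched block.
We first count the strays.

At most $2k+1$ blocks were first touched in the opening or by the opponent's latest move.
Every other touched block was opened by the opponent just before a turn of the main phase.
Either $X$ then sorted all but one of its voters, or its type did not sort into the pair $(U,V)$ of that turn.
In the latter case, since $U$ and $V$ shrink, its type also fails to sort into the last pair $(U,V)$ of the main phase.
By Lemma~\ref{lem.code}(iii), there are at most $\delta R$ such blocks.
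For large $m$, the number of strays is therefore at most
\[
R+\delta RL+(2k+1)L+k+k!L\leq2\delta n.
\]
A sorted voter fits within its quota when it is committed.
Only strays can create an excess, and so
\begin{equation}
\label{eq.excess}
\sum_i(B_i-b_i)_++\sum_i(W_i-w_i)_+\leq2\delta n.
\end{equation}

\textbf{Case I:} $|U|<\delta k$.
If $i\notin U$, then $B_i\geq b_i$ or $B_i+W_i=d$, and in both cases $(b_i-B_i)_+\leq(W_i-w_i)_+$.
By \eqref{eq.excess}, the black deficit is at most $d|U|+2\delta n\leq3\delta n$.

\textbf{Case II:} $|V|<\delta k$.
By the same argument, the white deficit is at most $3\delta n$.

\textbf{Case III:} Fewer than $\delta R$ blocks are untouched.
Then at least $n-3\delta n$ voters are sorted.
The two deficits sum to $n$ when no voter is committed, and each sorted voter lowers this sum by one.
Hence both are at most $3\delta n$.

Deficits never increase, so in every case one deficit of the final map is at most $3\delta n$.
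In the final map, $b_i-B_i=W_i-w_i$ for every $i$, and these differences sum to zero.
The two deficits are therefore equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.worst}]
Put $v=\lceil(1/2+\epsilon/4)d\rceil$ and $s=\min\{k,\lfloor pn/v\rfloor\}$.
For large $k$ and $m$, we have
\[
s\geq\min\{2p,1\}\,k\,\Big(1-\frac\epsilon2-\frac2d\Big)-1\geq\Big(\min\{2p,1\}-\frac{3\epsilon}4\Big)k.
\]
Since $v\leq d$ and $sv\leq pn\leq kd$, there are quotas that give $X$'s color at least $v$ voters in each of $s$ districts.
Let $X$ follow Table~\ref{table.strategy} with these quotas.
Each of the $s$ districts that $X$ fails to win contributes at least $\epsilon d/4$ to the deficit of $X$'s color.
By Lemma~\ref{lem.quota}, there are at most $12\delta k/\epsilon=\epsilon k/4$ such districts.
\end{proof}

\subsection{Analysis of the sampled game}

Each early move shrinks the set of surviving maps by a factor of about $k$.
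Once fewer than about $k\ln n$ unwanted maps survive, a player can eliminate all of them in one move, because there are so many voters to choose from.
The game is a race to reach this point while some wanted map still survives.

Let $G_1,\ldots,G_k$ be independent standard normal variables with average $\bar G$.
Let $S$ be the number of $i$ with $G_i>\bar G$, and put
\[
q_s=\Pr[S\geq s],
\qquad
\alpha=\frac k{k-1},
\qquad
\beta=k-1-\sqrt{2k}.
\]
Note that $S$ and $k-S$ have the same distribution.
The following criterion will be applied to both players.

\begin{lemma}
\label{lem.race}
Fix an even $k\geq6$, an integer $s$ and a real $\lambda>0$ such that
\begin{equation}
\label{eq.race}
\lambda q_s>\alpha
\qquad\text{and}\qquad
\lambda(1-q_s)<\beta.
\end{equation}
Assume \eqref{eq.range}, and suppose the integers $\tau=\tau(m)$ satisfy $k!N/(k^\tau\ln n)\to\lambda$.
Then with high probability, for every balanced electorate, the player who makes move $\tau+1$ can force at least $s$ seats.
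\end{lemma}

Before proving this, we estimate the number of extensions of a position.
Write $\M_Q$ for the set of maps in $\M$ that extend the position $Q$.
The \textbf{margin} of a district is its number of assigned white voters minus its number of assigned black voters.

\begin{lemma}
\label{lem.count}
In the setting of Lemma~\ref{lem.race}, the following hold for large $m$, uniformly over balanced electorates and over positions $Q$ with $\tau$ assigned voters and all margins at most $n^{1/3}$ in absolute value.
\begin{itemize}
\item[(i)]
$|\M_Q|=(1+o(1))k^{-\tau}|\M|$, and $|\M_Q|\geq n^{-k}k^{n-\tau}$.
\item[(ii)]
Each player wins at least $s$ seats in a $q_s+o(1)$ fraction of $\M_Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\eta=0$, so that $\tau=o(\sqrt n)$.
If $Q$ assigns $\ell_i$ voters to district $i$, then in falling factorial notation,
\[
\frac{|\M_Q|}{|\M|}=\frac{\prod_i(d)_{\ell_i}}{(n)_\tau}=k^{-\tau}e^{O(\tau^2/n)}.
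\]
Also, $|\M|\geq k^n/(n+1)^{k-1}$, since $|\M|$ is the largest multinomial coefficient.
This gives (i).
In a uniform member of $\M_Q$, the numbers of additional white voters in the districts are multivariate hypergeometric.
The final margins have means $O(n^{1/3})$ and covariance matrix $(1+o(1))d(I-J/k)$, where $J$ is the all-ones matrix.
By the central limit theorem for this distribution, the margins divided by $\sqrt d$ converge in law to $(G_i-\bar G)_{i\in[k]}$.
This holds along any sequence of electorates and positions as in the statement.
The limit almost surely has no zero coordinate, which gives (ii).

Now suppose $\eta>0$, so that $\tau\leq\eta d/2$.
Assign the remaining voters independently and uniformly.
Each district has expected size within $\eta d/2$ of $d$, so the result lies in $\M$ with probability $1-o(1)$.
The same holds starting from the empty position, which gives (i).
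Under this independent assignment, the final margins have means $O(n^{1/3})$ and covariance matrix $\frac{n-\tau}k(I-J/k)$.
The central limit theorem for independent bounded vectors gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.race}]
Let $Z$ be the player who makes move $\tau+1$.
Choose $\gamma>0$ so that $(1-\gamma)\lambda q_s>\alpha$ and $(1+\gamma)\lambda(1-q_s)<\beta$.
Let independent uniform members of $\M$ arrive at the times of a Poisson process of rate one, and take the first $N$ arrivals as the sample.
With high probability, the $N$th arrival occurs between times $(1-\gamma)N$ and $(1+\gamma)N$.
Call this event $E$.
It does not depend on the electorate, and the probabilities below are not conditioned on it.

Fix a balanced electorate.
A map is \textbf{good} if $Z$ wins at least $s$ seats in it, and \textbf{bad} otherwise.
Let $\mathcal{G}$ consist of the relabelings of the good maps that arrive by time $(1-\gamma)N$.
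Let $\mathcal{B}$ consist of the relabelings of the bad maps that arrive by time $(1+\gamma)N$.
On $E$, we have $\mathcal{G}\subseteq\F$, and every bad member of $\F$ lies in $\mathcal{B}$.

Define \textbf{safe} positions with $j\leq\tau$ assigned voters by backward induction:
\begin{itemize}
\item
If $j=\tau$, the position is safe if assigning one more voter can produce a position that extends to a member of $\mathcal{G}$ and to no member of $\mathcal{B}$.
\item
If $j<\tau$ and $Z$ is to move, it is safe if at least one of the $k$ ways to assign the lowest-numbered unassigned voter produces a safe position.
\item
If $j<\tau$ and the opponent is to move, it is safe if all $k(n-j)$ ways to assign one more voter produce safe positions.
\end{itemize}
Every safe position extends to a member of $\mathcal{G}$.
On $E$, safe positions are therefore legal, and $Z$ can force a good map from any of them.

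Call a position $Q$ \textbf{labeled} if no district is empty.
In that case, no two members of $\M_Q$ are relabelings of each other.
For each $\pi\in\M_Q$, count the arrivals that are relabelings of $\pi$, up to time $(1-\gamma)N$ if $\pi$ is good and up to time $(1+\gamma)N$ if $\pi$ is bad.
These counts are independent Poisson variables, with means $(1-\gamma)k!N/|\M|$ and $(1+\gamma)k!N/|\M|$ respectively, and they determine whether $Q$ is safe.
We call the members of $\M_Q$, taken with these multiplicities, the \textbf{survivors} of $Q$.

Let $f_i$ be the largest probability of being unsafe among labeled positions with $\tau-2i$ assigned voters and all margins at most $n^{1/3}-2i$ in absolute value.

\textbf{Step I: The decisive move.}
We claim that $f_0\leq n^{-\alpha-c}$ for some constant $c>0$ and all large $m$, uniformly in the electorate.
Let $Q$ be a position in the definition of $f_0$.
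By Lemma~\ref{lem.count} and the choice of $\gamma$, there is a constant $c_1>0$ such that the number of good survivors is Poisson with mean at least $(\alpha+c_1)\ln n$, and the number of bad survivors is Poisson with mean $\mu\leq(\beta-c_1)\ln n$.
The probability of having no good survivor is thus at most $n^{-\alpha-c_1}$.
Put $u=(k-1)\ln n$.
By the Chernoff bound, the probability of having more than $u$ bad survivors is at most
\[
\exp\Big(-\frac{(u-\mu)^2}{2u}\Big)
\leq n^{-(\sqrt{2k}+c_1)^2/(2k-2)},
\]
and $(\sqrt{2k}+c_1)^2/(2k-2)>\alpha$.

Now condition on the good survivors, suppose there is at least one, and pick one, say $\pi$.
A list of maps \textbf{covers} $\pi$ if, at every voter left unassigned by $Q$, some map in the list agrees with $\pi$.
If the bad survivors do not cover $\pi$, then they all disagree with $\pi$ at some voter $x$.
Assigning $x$ to $\pi(x)$ then shows that $Q$ is safe.

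Suppose we form $r\leq u$ maps by assigning the remaining voters of $Q$ independently and uniformly.
They cover $\pi$ with probability
\[
\big(1-(1-1/k)^r\big)^{n-\tau}\leq\exp(-n^{c_2}/2),
\qquad
c_2=1-(k-1)\ln\frac k{k-1}>0.
\]
By Lemma~\ref{lem.count}(i), drawing the $r$ maps uniformly from $\M_Q$ instead multiplies this probability by at most $n^{kr}$.
The bad survivors are independent of the good ones, and they form a Poisson process whose intensity is at most $\Lambda=O(\ln n)$ times the uniform distribution on $\M_Q$.
Hence the probability that there are at most $u$ of them and they cover $\pi$ is at most
\[
\sum_{r\leq u}\frac{\Lambda^r}{r!}\,n^{kr}\exp(-n^{c_2}/2)
\leq\exp\big(O(\ln^2n)-n^{c_2}/2\big).
\]
Adding the three failure probabilities proves the claim.

\textbf{Step II: Backward induction.}
Let $Q$ be a position in the definition of $f_{i+1}$, so that $Z$ is to move.
Let $Q_1,\ldots,Q_k$ be the results of assigning its lowest-numbered unassigned voter.
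By a union bound over the opponent's replies, each $Q_l$ is unsafe with probability at most $nkf_i$.
The sets $\M_{Q_l}$ are disjoint subsets of $\M_Q$, so these $k$ events are independent.
Therefore
\[
f_{i+1}\leq(nkf_i)^k.
\]
Step~I gives $f_0\leq(nk)^{-\alpha}e^{-1}$ for large $m$.
Since $k(1-\alpha)=-\alpha$, induction gives $f_i\leq(nk)^{-\alpha}\exp(-k^i)$.

Take $h=\lceil\log_k(n\ln n)\rceil$.
Since $N\geq n^3$, we have $\tau-2h\geq2k$ for large $m$, and the bound above gives $f_h\leq n^{-n}$.
Call the positions in the definition of $f_h$ \textbf{targets}.
There are at most $2^n$ electorates and at most $(k+1)^n$ positions.
Thus, with high probability, $E$ holds and every target of every balanced electorate is safe.

\textbf{Step III: Reaching a target.}
Let $Z$ play in empty districts until there are none, which happens within the first $2k$ moves of the game.
From then on, let $Z$ answer each move by assigning a voter of the opposite color to the same district.
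Both colors remain available because $\tau<n/2$.
Whatever assignments the opponent makes, all margins stay at most $2k+1$ in absolute value, so the position after $\tau-2h$ moves is a target.
In particular, every position along the way extends to a target.
Targets are safe and hence legal, so all of $Z$'s moves are legal.
From the target, $Z$ forces a good map.
\end{proof}

It remains to estimate $q_s$.
The asymptotic variance of $S$ that appears below goes back to David~\cite{David}.

\begin{lemma}
\label{lem.gauss}
Let $k$ be even.
\begin{itemize}
\item[(i)]
$\Pr[S=k/2]\leq\sqrt{2/((1-2/\pi)k)}$.
\item[(ii)]
As $k\to\infty$, uniformly for $c$ in any compact subset of $(0,\infty)$,
\[
\Pr\Big[S\geq\tfrac k2+\sqrt{\big(\tfrac12-\tfrac1\pi\big)c\,k\ln k}\,\Big]=k^{-c+o(1)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The vector $(G_i-\bar G)_i$ has the law of $(G_i)_i$ conditioned on $\sum_iG_i=0$.
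Let $g$ be the density of $\sum_{i\leq k/2}|G_i|-\sum_{i>k/2}|G_i|$.
Summing over sign patterns and applying Bayes' rule gives
\[
\Pr[S=k/2]=\binom k{k/2}2^{-k}\cdot\sqrt{2\pi k}\,g(0)\leq2g(0).
\]
Hensley~\cite{Hensley} showed that an even log-concave density $g$ of variance $\sigma^2$ satisfies $g(0)^2\sigma^2\leq1/2$.
Our $g$ is even, and it is log-concave as a convolution of log-concave densities.
Its variance is $(1-2/\pi)k$, which gives (i).

For (ii), put $H(y)=\#\{i:G_i>y\}$ and $\xi_i=\mathbf{1}\{G_i>0\}-\frac12-G_i/\sqrt{2\pi}$.
Then
\[
S-\frac k2=\sum_i\xi_i+\Big(H(\bar G)-H(0)+\frac{k\bar G}{\sqrt{2\pi}}\Big).
\]
For $|y|\leq2k^{-2/5}$, the difference $H(y)-H(0)$ is, up to sign, a binomial variable.
It has mean $-ky/\sqrt{2\pi}+O(1)$ and variance $O(k^{3/5})$.
Apply Bernstein's inequality at the multiples of $1/k$ in this range, and use the monotonicity of $H$ between them.
With probability $1-k^{-\omega(1)}$, we obtain $|H(y)-H(0)+ky/\sqrt{2\pi}|\leq k^{1/3}$ for all $|y|\leq k^{-2/5}$.
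Also, $|\bar G|\leq k^{-2/5}$ with probability $1-k^{-\omega(1)}$.
Hence $S-k/2$ is within $k^{1/3}$ of $\sum_i\xi_i$ with probability $1-k^{-\omega(1)}$.

The $\xi_i$ are independent and identically distributed, with mean zero, variance $\frac14-\frac1{2\pi}$ and finite exponential moments.
The moderate deviations theorem~\cite[Theorem~3.7.1]{DZ} therefore gives
\[
\ln\Pr\Big[\sum_i\xi_i\geq y\Big]=-(1+o(1))\frac{y^2}{(\frac12-\frac1\pi)k}
\]
along every sequence $y=y(k)$ with $y/\sqrt k\to\infty$ and $y/k\to0$.
This implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sample}]
In both parts, $\phi$ ranges over a compact interval.
By passing to subsequences, we may assume that $\phi\to\phi_0$.
Observe that $X$ makes move $t+1$ and the opponent makes move $t$.

For (a), put $s=k/2+1$.
By symmetry, $q_s=(1-\Pr[S=k/2])/2$.
For $k\geq12$, Lemma~\ref{lem.gauss}(i) gives $\Pr[S=k/2]<0.68$, and so $q_s>0.16$.
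Meanwhile, $\alpha<1.1$ and $\beta>6.1$, so $\alpha/(\alpha+\beta)<0.16$.
It follows that \eqref{eq.race} holds at $\lambda=\alpha+\beta$, which lies in $(1,k)$.
Since the inequalities are strict, they hold at $\lambda=k^{\phi_0}$ for all $\phi_0$ in some closed interval $I_k\subset(0,1)$ of positive length.
Now apply Lemma~\ref{lem.race} with $\tau=t$.

For (b), put
\[
s=\big\lceil k/2+(1-\epsilon/2)\Delta(\phi_0)\big\rceil,
\qquad
s'=\big\lceil k/2+(1+\epsilon/2)\Delta(\phi_0)\big\rceil.
\]
By Lemma~\ref{lem.gauss}(ii), we can choose $k_1(\epsilon)$ so that for all even $k\geq k_1(\epsilon)$ and all $\phi_0\in[\epsilon,1-\epsilon]$,
\[
k^{\phi_0}q_s>2,
\qquad
k^{\phi_0}q_{s'}<\tfrac12,
\qquad
\alpha<2\leq k^{\phi_0}\leq\tfrac k2<\beta.
\]
Lemma~\ref{lem.race} with $\tau=t$ and $\lambda=k^{\phi_0}$ shows that $X$ can force $s$ seats.
For the opponent, take $\tau=t-1$, $\lambda=k^{1+\phi_0}$ and the seat count $k-s'+1$.
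By symmetry, $q_{k-s'+1}=1-q_{s'}$.
Since $\lambda q_{s'}<k/2<\beta$ and $\lambda(1-q_{s'})>k/2>\alpha$, condition \eqref{eq.race} holds.
The opponent can therefore force $k-s'+1\geq k/2-(1+\epsilon/2)\Delta(\phi_0)$ seats.
As $\Delta(\phi)\to\Delta(\phi_0)$, both claims follow.
\end{proof}

\section{Discussion}

We have shown that the symmetry of Utility Ghost depends on the set of admissible maps.
With many large districts, there is a set of maps, chosen without reference to the votes, that hands one player nearly the full power of a partisan mapmaker.
The advantage also goes beyond seat counts.
By Lemma~\ref{lem.quota}, this player can approximately dictate the vote totals of the districts, and so could just as well aim for safe seats.
Even a uniformly random sample of maps can carry a systematic bias.
In the range of Theorem~\ref{thm.sample}(b), Lemma~\ref{lem.gauss} shows that optimal play selects a map from roughly the most extreme $k^{-\phi}$ fraction of the distribution being sampled.
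A sample that represents the seat distribution well can thus misrepresent the game.

Our results have several limitations.
Neither set of maps is defined by contiguity or compactness, so we do not predict the size of the effect in any real state.
Both theorems are asymptotic.
Our proof of Theorem~\ref{thm.worst} gives $k_0(\epsilon)=\exp(O(\epsilon^{-2}\log(1/\epsilon)))$, and although Theorem~\ref{thm.sample}(a) needs only twelve districts, it requires $m$ to be very large in terms of $k$.
Neither theorem bears on the conjecture of Liang and Amenta about the order of play in the unrestricted game.

Two questions seem natural.
For a fixed small $k$, how small a vote share can secure a majority of the seats, for every electorate with that share, on a suitable set of maps?
And for exactly equal districts, how large must a sample be before the tie returns for good?
Our argument stops when $\ln N$ reaches order $\sqrt n$, since the players can then shift the phase by filling the districts unevenly.

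\end{document}
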